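# DBSCAN++: An elementary proof of the level-set guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

DBSCAN++ runs the core-point test of DBSCAN on only $m$ of the $n$ sample points. Jang and Jiang (2019) bound the Hausdorff distance between the resulting core-points and a density level-set. Their proof relies on an earlier analysis of DBSCAN, on uniform convergence over all balls, and on the approximation guarantee for greedy $K$-center. We give a self-contained proof from Chernoff's inequality, two union bounds and the pigeonhole principle. It treats both initializations together and removes the logarithms from the subsampling term for $K$-center.

We also show that the theorem is false as printed: it fails when $m$ is small and the level-set is thin, and, for $\beta>1$, at the top of the allowed range of minPts. Under the original assumptions we prove it on a parameter range which, for uniform initialization and $m\ge\log n$, is the largest possible up to constants. For level-sets with no thin parts we prove it for every $m$ above a constant.

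## 1. Introduction

DBSCAN (Ester et al., 1996) builds clusters from *core-points*, the sample points that have at least $k=\text{minPts}$ sample points within distance $\varepsilon$. Finding them all can take quadratic time. DBSCAN++ (Jang and Jiang, 2019) tests only a subset of size $m$, chosen uniformly or by greedy $K$-center, and takes time $O(nm)$.

Its statistical justification is Theorem 1 of that paper. Let $\widehat L$ be the set of core-points found, and let $L$ be the target level-set, outside which the density decays with exponent $\beta$. The theorem asserts that, for a prescribed $\varepsilon$ and with probability at least $1-\delta$,

$$
d_{\rm Haus}(\widehat L,L)\le C\left(C_{\delta,n}^{2/\beta}\,k^{-1/(2\beta)}+C_{\delta,n}^{1/D}\Big(\frac{\sqrt{\log m}}{m}\Big)^{1/D}\right), \tag{1}
$$

where $D$ is the dimension and $C_{\delta,n}=16\log(2/\delta)\sqrt{\log n}$.

In this paper, we derive (1) from two observations. First, the algorithm counts points only in balls centered at the data, so $n$ binomial tail bounds settle every core-point test, however the subset is chosen. Second, a single grid of at most $m$ cubes handles both initializations. A random sample visits every cube of high density, and the $m$ greedy centers together with any further sample point must put two points in one cube.

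The printed statement cannot be proved literally, because it needs two corrections.

- It places no condition on $m$. However, a small subset can miss all the core-points near a thin part of $L$. We prove (1) when $m$ is large enough relative to $k$, and also for every $m$ above a constant when $L$ has no thin parts.
- For $\beta>1$, its upper limit on $k$ is too large by a power of $\log n$. We give the correct limit. For $\beta\le1$ this covers the whole printed range.

Section 5 proves that both corrections are needed. The main consequence of the theorem, the rate $n^{-1/(2\beta+D)}+m^{-1/D}$ up to logarithms, holds under the original assumptions alone (Corollary 1).

## 2. Related Works

The proof of Jang and Jiang (2019) imports four results. Two are the main theorem and Lemma 8 of Jiang (2017), whose analysis passes through uniform bounds for the $k$-nearest-neighbor density estimator. The others are the Vapnik–Chervonenkis bound for balls of Chaudhuri and Dasgupta (2010, Lemma 7) and the 2-approximation theorem of Gonzalez (1985). We use none of the four.

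Later work analyzes other fast variants. Esfandiari et al. (2021) and Shin et al. (2025) count points in hash cells. Shin et al., following Esfandiari et al., compare the mass of a cell directly with $k/n$, as we do for balls, but they retain the uniform convergence lemma. Jiang et al. (2020) subsample edges and apply elementary concentration inequalities to the degrees of the sample points. These are the closest precedents for our Step 1. They concern different estimators and do not give the dependence on $m$ in (1).

The remaining ingredients are classical. A finite cover with a union bound is the usual tool of support estimation (see, e.g., Cuevas and Rodríguez-Casal, 2004). The separation of greedy centers is Gonzalez's observation, which we reprove in a line. Our thickness condition is, up to constants, Assumption [B] of Singh et al. (2009). Jang and Jiang cite that paper for their decay condition but do not adopt [B]. Our contribution is to reduce the theorem to these elementary facts and to identify where it holds.

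## 3. Algorithm

Let $X=\{x_1,\dots,x_n\}$ be an i.i.d. sample from a density $f$ on $\mathbb R^D$. Write $B(x,u)$ for the closed ball, $v_D$ for the volume of the unit ball, and $d(x,A)=\inf_{a\in A}|x-a|$.

**Definition 1.** A point $x\in X$ is a *core-point* if $|X\cap B(x,\varepsilon)|\ge k$.

DBSCAN++ selects $S\subseteq X$ of size $m$, where $2\le m\le n$, and computes the set $\widehat L$ of core-points lying in $S$. It then links these into clusters, a step that plays no role in (1).

### 3.1 Uniform Initialization

The indices of $S$ form a uniformly random $m$-subset of $\{1,\dots,n\}$, independent of the data. Thus $S$ is itself an i.i.d. sample from $f$.

### 3.2 K-Center Initialization

Here $S=\{s_1,\dots,s_m\}$, where $s_1=x_1$ and $s_j$ is a point of $X$ farthest from $\{s_1,\dots,s_{j-1}\}$.

## 4. Theoretical Analysis

Fix $\delta\in(0,1)$ and a level $\lambda>0$ for which $L=\{x:f(x)\ge\lambda\}$ is nonempty. Constants, including those hidden by $\lesssim$ and $\asymp$, depend only on $f$, $\lambda$ and $\delta$.

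### 4.1 Regularity Assumptions

The two assumptions are those of Jang and Jiang.

**Assumption 1.** The density $f$ is continuous, and its support $\mathcal X$ is compact.

**Assumption 2.** There are $\beta,\check C,\hat C,r_c>0$ such that every $z\in\mathcal X$ with $0<d(z,L)\le r_c$ satisfies
$$\check C\,d(z,L)^\beta\le\lambda-f(z)\le\hat C\,d(z,L)^\beta.$$

With other constants $c_1,c_2>0$, these inequalities hold globally:

$$
\lambda-f(z)\ge c_1\,d(z,L)^\beta\quad(z\in\mathcal X\setminus L),\qquad
\lambda-f(z)\le c_2\,d(z,L)^\beta\quad(z\in\mathbb R^D). \tag{2}
$$

Indeed, $L$ is a compact subset of the open set $\{f>0\}$, so Assumption 2 covers all $z\notin L$ within some distance $r_1>0$ of $L$. Where $d(z,L)\ge r_1$, the ratio $(\lambda-f(z))/d(z,L)^\beta$ is continuous, positive and at most $\lambda/r_1^\beta$. By compactness it is bounded away from zero on the part of this region inside $\mathcal X$.

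The next condition is used only in case (b) of the theorem.

**Definition 2.** $L$ is *thick* if there are $A,r_0>0$ such that, for all $x\in L$ and $0<u\le r_0$, some ball $B(y,u)\subseteq L$ has $|x-y|\le Au$.

### 4.2 Hyperparameter Settings

Put $\eta=C_{\delta,n}^2/\sqrt k$. As in the original theorem, we take

$$
k\ge C_l(\log n)^2,\qquad \varepsilon^D=\frac{k}{n\,v_D\,\lambda(1-\eta)}. \tag{3}
$$

The choice $C_l=2^{18}\log^4(2/\delta)$ suffices, and it gives $\eta\le1/2$. Define

$$
\rho=\eta^{1/\beta},\qquad
r=\begin{cases}(\log m/m)^{1/D}&\text{for uniform initialization},\\ m^{-1/D}&\text{for $K$-center initialization}.\end{cases}
$$

Then $\rho$ is the first term in (1), and $r$ is at most the second. Substituting into (3) gives

$$
(\varepsilon/\rho)^D\asymp(k/k_*)^{(2\beta+D)/(2\beta)},\qquad
k_*:=(\log n)^{2D/(2\beta+D)}\,n^{2\beta/(2\beta+D)}. \tag{4}
$$

The printed upper limit on $k$ is $C_u(\log n)^{2D/(2+D)}n^{2\beta/(2\beta+D)}$. It is $O(k_*)$ exactly when $\beta\le1$.

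### 4.3 Level-set estimation result

**Definition 3.** The Hausdorff distance between $U$ and $V$ is
$$d_{\rm Haus}(U,V)=\max\Big\{\sup_{x\in U}d(x,V),\ \sup_{x\in V}d(x,U)\Big\}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and take the settings (3). There are constants $c,C>0$ with the following property, for either initialization. If*

- *(a) $\varepsilon+r\le c\rho$, or*
- *(b) $L$ is thick and $\varepsilon+r\le c$,*

*then, with probability at least $1-\delta$,*

$$
d_{\rm Haus}(\widehat L,L)\le C(\rho+\varepsilon+r). \tag{5}
$$

*In particular, let $k\le C_uk_*$ for a small enough constant $C_u$. Then (1) holds whenever $r\le c\rho/2$. If $L$ is thick, it holds for every $m$ above a constant $m_0$.*

**Proof.**

*Step 1: the core-point test.* Let $\bar f(x)$ be the average of $f$ over $B(x,\varepsilon)$. We claim that, with probability at least $1-\delta/(2n)$, every $x\in X$ satisfies

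$$
\bar f(x)\ge\lambda(1-\eta/2)\ \Longrightarrow\ x\text{ is a core-point}\ \Longrightarrow\ \bar f(x)>\lambda(1-2\eta). \tag{6}
$$

We use Chernoff's inequality (Janson et al., 2000, Theorems 2.1 and 2.8). It states that a sum $N$ of independent indicators with mean $\mu$ satisfies, for $u>0$,
$$\Pr(N\le\mu-u)\le e^{-u^2/(2\mu)},\qquad \Pr(N\ge\mu+u)\le e^{-u^2/(2(\mu+u/3))}.$$

Condition on $x_i=x$. Then $N=|X\cap B(x,\varepsilon)|$ is such a sum. One indicator equals $1$, and the others have mean $p=v_D\varepsilon^D\bar f(x)$. Hence
$$np\le\mu\le np+1,\qquad np=\frac{k\,\bar f(x)}{\lambda(1-\eta)}.$$
Put $t=\eta k/2$, so that $1\le t\le k$. If $\bar f(x)\ge\lambda(1-\eta/2)$, then $\mu\ge k+t$. If $\bar f(x)\le\lambda(1-2\eta)$, then $\mu\le k-2t+1\le k-t$. In either case, taking $u=|\mu-k|\ge t$ shows that (6) fails at $x_i$ with probability at most
$$
e^{-u^2/(2(k+u))}\le e^{-t^2/(4k)}=e^{-4096\log^4(2/\delta)\log^2n}\le\frac{\delta}{2n^2}.
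$$
The last inequality holds because $\log(2/\delta)$ and $\log n$ both exceed $1/2$. A union bound over $i$ proves the claim.

*Step 2: the grid.* Let $h=C_1(\varepsilon+r)$ for a large constant $C_1$, and let $R=2\sqrt D\,h$. We claim that, with probability at least $1-\delta/2$, every $y\in\mathbb R^D$ satisfies

$$
f\ge\lambda/2\text{ on }B(y,R)\ \Longrightarrow\ d(y,S)\le R. \tag{7}
$$

Since $\mathcal X$ is bounded and $h\ge C_1m^{-1/D}/2$, we can cover $\mathcal X$ by at most $m$ cubes of side $h$ when $C_1$ is large. Call a cube *heavy* if $f\ge\lambda/2$ on it.

Let $T=S$ for uniform initialization and $T=X$ for $K$-center. In both cases $T$ is an i.i.d. sample. Also $|T|(\varepsilon+r)^D\ge c_3\log m$ for a constant $c_3>0$. This follows from $mr^D=\log m$ in the first case, and from $nv_D\lambda\varepsilon^D\ge k\ge\log m$ in the second. So, for large $C_1$, the probability that $T$ misses some heavy cube is at most
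$$m\,e^{-|T|\lambda h^D/2}\le m^{1-c_3\lambda C_1^D/2}\le\delta/2.$$

Next, every $x\in T$ has $d(x,S)\le\sqrt D\,h$. This is trivial if $T=S$. For $K$-center, each $s_j$ is at least as far from its predecessors as $x$ is. Thus the $m+1$ points $s_1,\dots,s_m,x$ have pairwise distances at least $d(x,S)$, and two of them share a cube.

Now suppose that $T$ meets every heavy cube and that $f\ge\lambda/2$ on $B(y,R)$. Then $y$ lies in a heavy cube, this cube contains some $x\in T$, and $d(y,S)\le|y-x|+d(x,S)\le R$. This proves (7).

*Step 3: the two distances.* Assume (6) and (7), which hold together with probability at least $1-\delta$.

(i) Let $s\in\widehat L$. By (6), some $z\in B(s,\varepsilon)$ has $f(z)>\lambda(1-2\eta)\ge0$. Thus $z\in\mathcal X$, and (2) gives

$$
d(s,L)\le\varepsilon+(2\lambda/c_1)^{1/\beta}\rho. \tag{8}
$$

(ii) Let $x\in L$, and note that $R+\varepsilon\lesssim\varepsilon+r$. For $c$ small enough, there is a point $y$ with $|x-y|\lesssim\varepsilon+r$ such that
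$$f\ge\lambda(1-\eta/2)\quad\text{on }B(y,R+\varepsilon).$$
In case (a), take $y=x$ and apply (2), since $c_2(R+\varepsilon)^\beta\le\lambda\rho^\beta/2=\lambda\eta/2$. In case (b), apply Definition 2 with $u=R+\varepsilon\le r_0$.

By (7), some $s\in S$ lies in $B(y,R)$. Since $B(s,\varepsilon)\subseteq B(y,R+\varepsilon)$, (6) shows that $s$ is a core-point. Hence $d(x,\widehat L)\le|x-y|+R\lesssim\varepsilon+r$. Together with (8), this proves (5).

Finally, if $k\le C_uk_*$ with $C_u$ small, then (4) gives $\varepsilon\le c\rho/2\le c/2$. So (a) holds when $r\le c\rho/2$, and (b) holds for thick $L$ once $m$ is large enough that $r\le c/2$. In both cases (5) is $O(\rho+r)$, which gives (1). ∎

**Remark 1.** The constant $m_0$ serves only to ensure that $\widehat L$ is nonempty. Singh et al. (2009) assign an empty estimate an error equal to the diameter of the domain. Under that convention one can take $m_0=2$, because (1) is then trivial for bounded $m\ge2$.

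Choosing $k$ to suit $m$ recovers the whole trade-off between cost and accuracy, with no thickness condition.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. For either initialization and every $m\le n$ above a constant, there is a choice of $k$ such that, with probability at least $1-\delta$,*
$$
d_{\rm Haus}(\widehat L,L)\lesssim\Big(\frac{\log^2n}{n}\Big)^{1/(2\beta+D)}+r.
$$
*In particular, $m=\lceil n^{D/(2\beta+D)}\rceil$ gives the rate $n^{-1/(2\beta+D)}$, up to logarithms, in time $O(n^{2-2\beta/(2\beta+D)})$.*

**Proof.** Call the right side $u$, and set $k=\lceil C_{\delta,n}^4(Mu)^{-2\beta}\rceil$ for a constant $M\ge1$. For large $m$ we have $(Mu)^\beta\le1/2$. Then $k\ge C_l(\log n)^2$ and $2^{-1/(2\beta)}Mu\le\rho\le Mu$. Moreover
$$\varepsilon^D\lesssim u^{-2\beta}\log^2n/n\le u^D,$$
with an implied constant independent of $M$. So (a) holds for large $M$, and (5) is $O(u)$. ∎

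This recovers Corollary 1 of Jang and Jiang, whose exponent is that of the lower bound of Tsybakov (1997).

## 5. Counterexamples

This section explains the restrictions in Theorem 1 and is not needed for its proof. The published argument finds a point of $S$ near a given $x\in L$ and declares it a core-point, citing a lemma for sample points in $L$. But that point may lie outside $L$, at a distance much larger than $\rho$.

### 5.1 Densities and setup

For a nonempty compact set $L$, let
$$f=\lambda\,\big(1-d(\cdot,L)^\beta\big)_+,$$
where $\lambda$ is the normalizing constant. This density has $\lambda$-level-set $L$ and satisfies Assumptions 1 and 2, with $c_1=c_2=\lambda$ in (2).

We fix $\delta$, assume (3), and let $n\to\infty$ with $k=o(n)$, so that $\varepsilon\to0$. Neither (6) nor (8) used condition (a) or (b). We may therefore work on the event (6), whose probability tends to one. On this event all core-points lie within
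$$w:=\varepsilon+2^{1/\beta}\rho$$
of $L$. We say that (1) *fails* if, for every fixed $C$, its probability tends to zero. Let $e_1$ be a unit vector.

### 5.2 The range of m

**Proposition 1.** *Let $D$ and $\beta$ be arbitrary, and let $L=\{0\}\cup\{e_1/j:j\ge1\}$. Under uniform initialization, (1) fails whenever $m\ge\log n$ and $(\varepsilon+r)/\rho\to\infty$.*

**Proof.** Since $m\ge\log n$, the second term of (1) is $o(m^{-1/(3D)})$. By passing to subsequences, it suffices to treat two cases.

Suppose first that $(\varepsilon/2)^\beta\ge4\eta$. Then $\rho\to0$, so the right side of (1) tends to zero. On $B(e_1,1/4)$ we have $d(z,L)=|z-e_1|$. For $x\in B(e_1,1/8)$ and $\varepsilon\le1/8$, at least half of $B(x,\varepsilon)$ lies outside $B(e_1,\varepsilon/2)$. Therefore
$$\bar f(x)\le\lambda\big(1-\tfrac12(\varepsilon/2)^\beta\big)\le\lambda(1-2\eta).$$
By (6), $d(e_1,\widehat L)\ge1/8$.

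Otherwise $\varepsilon=O(\rho)$, so $\rho$ and $w$ are $o(r)$, and the right side of (1) is $o(m^{-1/(3D)})$. Let $J=\lfloor m^{1/(6D)}\rfloor$. For $j\le J$, the point $e_1/j$ is at distance at least $\frac12m^{-1/(3D)}$ from the rest of $L$. The balls $B(e_1/j,w)$, $j\le J$, are eventually disjoint, and their masses satisfy $p_j\le\lambda v_Dw^D=o(\log m/m)$.

Let $Z$ count those balls that contain no point of $S$. Then
$$\mathbb EZ=\sum_{j\le J}(1-p_j)^m\ge Jm^{-o(1)}\to\infty.$$
The events counted by $Z$ are negatively correlated, because $1-p_i-p_j\le(1-p_i)(1-p_j)$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives $\Pr(Z=0)\to0$. If the $j$-th ball contains no point of $S$, then
$$d(e_1/j,\widehat L)\ge\tfrac12m^{-1/(3D)}-w=\big(\tfrac12-o(1)\big)m^{-1/(3D)}.\qquad∎$$

Thus, for uniform initialization and $m\ge\log n$, condition (a) is optimal up to the value of $c$. For a concrete instance, take $k=\lceil n^{2\beta/(2\beta+D)}\rceil$ and $m=\lceil n^\gamma\rceil$ with $0<\gamma<D/(2\beta+D)$. The printed theorem allows these values for large $n$, whatever its constants.

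The Appendix shows that the printed theorem also fails for $K$-center. We do not claim that (a) is optimal for that initialization.

### 5.3 The range of minPts

**Proposition 2.** *Let $L$ be the unit ball, which is thick, and let $m=n$. If $k/k_*\to\infty$, then (1) fails.*

**Proof.** By (4), $\rho=o(\varepsilon)$. The second term of (1) is of order $(\log n/n)^{1/D}$, which is also $o(\varepsilon)$.

If $|x-e_1|\le\varepsilon/4$, then $B(x,\varepsilon)$ contains $B((1+\varepsilon/2)e_1,\varepsilon/4)$, on which $d(\cdot,L)\ge\varepsilon/4$. So, for large $n$,
$$\bar f(x)\le\lambda\big(1-4^{-D}(\varepsilon/4)^\beta\big)\le\lambda(1-2\eta).$$
By (6), $d(e_1,\widehat L)\ge\varepsilon/4$. ∎

When $\beta>1$, this applies to the largest $k$ in the printed range, for any $C_u>0$ and either initialization.

## 6. Conclusion

We proved the level-set guarantee for DBSCAN++ from one binomial tail bound per sample point and one grid of at most $m$ cubes. The error splits into the noise $\rho$ of the core-point test, the bandwidth $\varepsilon$, and the spacing $r$ of the subset. This split exposes two corrections that the printed statement needs. With minPts chosen to suit $m$, the claimed trade-off between cost and accuracy holds under the original assumptions.

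## References

- K. Chaudhuri and S. Dasgupta. Rates of convergence for the cluster tree. *NeurIPS*, 2010.
- A. Cuevas and A. Rodríguez-Casal. On boundary estimation. *Advances in Applied Probability* 36, 2004.
- H. Esfandiari, V. Mirrokni and P. Zhong. Almost linear time density level set estimation via DBSCAN. *AAAI*, 2021.
- M. Ester, H.-P. Kriegel, J. Sander and X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. *KDD*, 1996.
- T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38, 1985.
- J. Jang and H. Jiang. DBSCAN++: Towards fast and scalable density clustering. *ICML*, 2019. arXiv:1810.13105.
- S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.
- H. Jiang. Density level set estimation on manifolds with DBSCAN. *ICML*, 2017. arXiv:1703.03503.
- H. Jiang, J. Jang and J. Łącki. Faster DBSCAN via subsampled similarity queries. *NeurIPS*, 2020. arXiv:2006.06743.
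- S. Shin, I. Shomorony and P. Macgregor. Dynamic DBSCAN with Euler tour sequences. *AISTATS*, 2025. arXiv:2503.08246.
- A. Singh, C. Scott and R. Nowak. Adaptive Hausdorff estimation of density level sets. *Annals of Statistics* 37, 2009.
- A. B. Tsybakov. On nonparametric estimation of density level sets. *Annals of Statistics* 25, 1997.

## Appendix

### A. A counterexample for K-center initialization

**Proposition 3.** *In the setting of Section 5.1, let $D=\beta=1$ and $L=\{0\}$, so that $f(x)=(1-|x|)_+$. Take $k=\lceil\sqrt n\rceil$ and $m=\lceil(\log n)^{3/4}\rceil$. Then the right side of (1) tends to zero, but under $K$-center initialization $\Pr(\widehat L=\emptyset)\to1$.*

**Proof.** The first assertion follows by substitution.

Let $g=n^{-1/4}$, and cut $[-1,1]$ into $\lceil2/g\rceil$ equal intervals. Each has length at most $g$ and mass at least $g^2/8$. By a union bound, with probability tending to one, every point of $[-1,1]$ is within $g$ of $X$. Assume this event.

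We claim that each $s_i$ is within $ig$ of a point $qx_1+\sigma(1-q)$, where $q\in[0,1]\cap2^{-i}\mathbb Z$ and $\sigma$ is the sign of $s_i-x_1$. For $s_1=x_1$, take $q=1$ and either sign.

For $i>1$, the earlier centers cut $[-1,1]$ into intervals, each lying on one side of $x_1$. On the interval containing $s_i$, the distance from $z$ to the earlier centers has the form $H-|z-y|$. Here $y$ is the midpoint of the interval, or $y=\pm1$ if the interval is outermost. Some sample point lies within $g$ of $y$, and so is at distance at least $H-g$ from the earlier centers. The greedy rule therefore gives $|s_i-y|\le g$. Since $y$ is either $\sigma$ or the average of two earlier centers on the same side of $x_1$, the claim follows by induction.

If $\widehat L\ne\emptyset$, then some $|s_i|\le w$. Hence one of at most $2(2^m+1)$ fixed pairs $(q,\sigma)$ satisfies
$$|qx_1+\sigma(1-q)|\le w':=w+mg=O(n^{-1/4}\log n).$$
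For $q<1/4$ the left side exceeds $1/2$, so this is impossible for large $n$. For $q\ge1/4$ it confines $x_1$ to an interval of length at most $8w'$, which has probability at most $8w'$. The total probability is $O(2^mw')$, and this tends to zero because $2^m=n^{o(1)}$. ∎
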